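# Justifying spectral independence by comparing two volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Independence Criterion decides which of two linearly related time series is the cause. Its main justification is a theorem of Shajarisales, Janzing, Schölkopf and Besserve: a randomly rotated filter of length $m$ nearly satisfies the criterion, except with probability exponentially small in $m$. Their proof rests on Lévy's concentration lemma. We give a short proof that uses one diagonal change of variables and the inequality of arithmetic and geometric means. It requires no concentration inequality, Gaussian variables or moment generating function. It gives the full statement, for every tolerance and with no factor in front of the exponential. We also shorten the proofs of the two accompanying results and determine the best constant in the exponent.

## 1 Introduction

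When a system cannot be manipulated, causal directions have to be inferred from asymmetries in the observations. One source of asymmetry is the assumption that a mechanism is not tuned to the input it receives. Janzing, Hoyer and Schölkopf [6] turned this assumption into the Trace Condition for linear maps between random vectors. Shajarisales et al. [7] introduced its counterpart for stationary time series, the Spectral Independence Criterion (SIC). Their main theorem [7, Theorem 1] says that a long filter with a uniformly random direction is very likely to satisfy SIC approximately.

The proof in [7] combines two lemmas on eigenvalues with a theorem of [6], which is in turn deduced from Lévy's lemma. A later treatment [2] uses concentration on the rotation group. A more elementary route is to normalize a Gaussian vector and apply Chernoff's method, as Dasgupta and Gupta [3] do for projections. Related bounds are known for Dirichlet weighted sums (see [8, Theorem D.1] and the references there). That route bounds the two tails separately, and so produces a factor $2$ that the theorem does not allow.

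In this paper, we prove the theorem by comparing volumes. The filters that amplify the input too much form a cone. One linear map sends the part of this cone inside the unit ball into a smaller ball, and its determinant is easy to bound. The image consists of filters that still amplify the input more than average. The two tails are therefore compared with disjoint sets, and no factor $2$ appears.

Several ingredients come from earlier work. The reduction to a quadratic form on the sphere is in [6, 7]. Enclosing a cone in a small ball is the classical way to bound a spherical cap [1, 9]. Our determinant estimate is the convexity step in Hoeffding's inequality [5], applied to the logarithm. For beta distributions, Henzi and Dümbgen [4] bound a tail relative to the tail at the mode. Our contribution is the inclusion between two quadratic cones in equation (5), which we have not found in the literature.

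Overall, the proof of the main theorem takes about half a page. It is given in Section 6 and uses only the identities (1) and (2) from the rest of the paper.

## 2 Spectral Independence Criterion (SIC)

### 2.1 Notations and model description

We work in the setting of [7]. The input $\mathbf X=\{X_t,\ t\in\mathbb Z\}$ is a real, zero mean, weakly stationary process. Its autocovariance $C(k)=\mathbb E[X_tX_{t+k}]$ is absolutely summable, and its power $P(\mathbf X)=C(0)$ is positive. We write
$$\widehat a(\nu)=\sum_k a_ke^{-2\pi\mathbf i\nu k},\qquad \langle f\rangle=\int_{-1/2}^{1/2}f(\nu)\,d\nu ,$$
and $\|\cdot\|$ denotes the Euclidean norm. The power spectral density $S_{xx}=\widehat C$ is continuous and nonnegative. We abbreviate
$$P=P(\mathbf X)=\langle S_{xx}\rangle,\qquad M=\max_\nu S_{xx}(\nu),$$
so that $0<P\le M$.

The mechanism is a filter with real, nonzero, absolutely summable impulse response $\mathbf h$. The output $\mathbf Y=\mathbf h*\mathbf X$ has spectral density $S_{yy}=|\widehat h|^2S_{xx}$. Expanding the squares gives
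$$P(\mathbf Y)=\sum_{j,k}h_jh_k\,C(j-k)=\big\langle S_{xx}|\widehat h|^2\big\rangle. \tag{1}$$

### 2.2 Definition of SIC and of the dependency ratio

SIC postulates that $\langle S_{xx}|\widehat h|^2\rangle=\langle S_{xx}\rangle\langle|\widehat h|^2\rangle$ in the causal direction. Equivalently, the spectral dependency ratio
$$\rho_{\mathbf X\to\mathbf Y}=\frac{\langle S_{xx}|\widehat h|^2\rangle}{\langle S_{xx}\rangle\langle|\widehat h|^2\rangle}=\frac{P(\mathbf Y)}{P\,\|\mathbf h\|^2} \tag{2}$$
equals $1$. The second expression uses Parseval's identity $\langle|\widehat h|^2\rangle=\|\mathbf h\|^2$. If the filter has an absolutely summable inverse, $\rho_{\mathbf Y\to\mathbf X}$ is defined in the same way from $S_{yy}$ and $1/\widehat h$.

### 2.3 Identifiability results

The inference rule of [7] selects the direction with the larger ratio. It is supported by two results of that paper. The first shows that SIC cannot hold in both directions.

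**Proposition 1 (forward-backward inequality).** *Suppose that the filter has an absolutely summable inverse and that $f=|\widehat h|^2/\|\mathbf h\|^2$ is not constant. Then $\rho_{\mathbf X\to\mathbf Y}\,\rho_{\mathbf Y\to\mathbf X}<1$. If in addition $f\le2-\alpha$ for some $\alpha>0$, then*
$$\rho_{\mathbf X\to\mathbf Y}\,\rho_{\mathbf Y\to\mathbf X}\le\big[1+\alpha\langle(f-1)^2\rangle\big]^{-1}.$$

The second is the main theorem, which concerns random Finite Impulse Response (FIR) filters. Fix a nonzero $\mathbf b\in\mathbb R^m$ and draw $U$ from the Haar measure on the orthogonal group $O(m)$. Take $(h_0,\dots,h_{m-1})=U\mathbf b$, with all other coefficients zero, and denote the resulting ratio by $\rho^U_{\mathbf X\to\mathbf Y}$.

**Theorem 1 (concentration of measure for FIR filters).** *For every input $\mathbf X$ as above, every $m\ge1$ and every $\varepsilon>0$, the inequality*
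$$\big|\rho^U_{\mathbf X\to\mathbf Y}-1\big|\le\frac{2\varepsilon}{P(\mathbf X)}\max_\nu S_{xx}(\nu) \tag{3}$$
*holds with probability at least $1-\exp(-m\varepsilon^2)$.*

The probability claimed in [7] is $1-\exp(-\kappa(m-1)\varepsilon^2)$ for an unspecified universal $\kappa>0$. (The minus sign is missing in [7] by a misprint; it is present in [6].) Theorem 1 gives that statement with $\kappa=1$. All proofs are in the supplementary material.

### 2.4 Relation to the Trace Condition

Let $n=2N$ and $W=\{-N,\dots,N-1\}$. Restricting input and output to $W$ gives a linear map $H=(h_{i-j})_{i,j\in W}$ acting on a vector with covariance $\Sigma=(C(i-j))_{i,j\in W}$. With $\tau=\frac1n\operatorname{tr}$, the Trace Condition [6] asks that
$$r_N=\frac{\tau(H\Sigma H^\top)}{\tau(\Sigma)\,\tau(H^\top H)}$$
be close to $1$. The second theorem of [7] identifies SIC as its limit.

**Theorem 2.** *For every input and filter as in Section 2.1, $\lim_{N\to\infty}r_N=\rho_{\mathbf X\to\mathbf Y}$.*

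The proof in [7] uses two approximation lemmas and Szegő's theorem. We obtain the result by counting how often each term of (1) occurs in the trace.

## 3 Sharpness of the concentration bound

### 3.1 The best constant

The change of variables behind Theorem 1 is chosen for brevity. With slightly different weights it gives a better exponent.

**Proposition 2.** *Under the assumptions of Theorem 1, inequality (3) holds with probability at least $1-\exp(-4m\varepsilon^2)$.*

A standard application of the central limit theorem shows that this is the best constant.

**Proposition 3.** *Fix a nonconstant $S_{xx}$ and put $v=\langle S_{xx}^2\rangle-P^2>0$. As $m\to\infty$,*
$$\sqrt m\,P\,\big(\rho^U_{\mathbf X\to\mathbf Y}-1\big)\longrightarrow\mathcal N(0,2v)\quad\text{in distribution.}$$
*Moreover, no universal constant $\kappa>4$ is possible in [7, Theorem 1].*

### 3.2 Comparison with earlier bounds

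The absence of a prefactor is part of the content of Theorem 1. A bound $2\exp(-cm\varepsilon^2)$ on the failure probability says nothing when $cm\varepsilon^2\le\log2$. It therefore does not by itself imply the theorem, however small $\kappa$ is taken. The Chernoff route needs a further argument in this range, whereas the volume comparison treats all $\varepsilon$ at once. The two methods are related: our determinant is the kind of product that occurs in a Gaussian moment generating function.

Theorem 2 in the arXiv version of [2] states a faster rate for uniformly random filter directions, namely that $|\rho^U_{\mathbf X\to\mathbf Y}-1|\le8\varepsilon M/P$ with probability at least $1-2\exp(-m^3\varepsilon^2)$. This cannot hold for any nonconstant $S_{xx}$. With $\varepsilon=1/m$, the stated probability tends to $1$, while Proposition 3 shows that the true probability tends to $0$. The order $m\varepsilon^2$ in [7] is the correct one.

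## 4 Conclusion

The concentration theorem behind SIC follows from one inclusion between cones and one determinant estimate. The same method gives the optimal constant. Stationarity serves only to identify the trace of a covariance matrix and to bound its eigenvalues, so the argument applies to any quadratic form of a uniformly random unit vector.

## References

[1] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, pages 1–58, 1997.

[2] M. Besserve, N. Shajarisales, D. Janzing and B. Schölkopf. Cause-effect inference through spectral independence in linear dynamical systems: theoretical foundations. arXiv:2110.15595, 2021.

[3] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22:60–65, 2003.

[4] A. Henzi and L. Dümbgen. Various new inequalities for beta distributions. arXiv:2202.06718, 2022.

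[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] D. Janzing, P. O. Hoyer and B. Schölkopf. Telling cause from effect based on high-dimensional observations. arXiv:0909.4386, 2009.

[7] N. Shajarisales, D. Janzing, B. Schölkopf and M. Besserve. Telling cause from effect in deterministic linear dynamical systems. arXiv:1503.01299, 2015.

[8] D. Tiapkin, D. Belomestny, D. Calandriello, E. Moulines, R. Munos, A. Naumov, M. Rowland, M. Valko and P. Ménard. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. arXiv:2209.14414, 2022.

[9] T. Tkocz. An upper bound for spherical caps. *American Mathematical Monthly*, 119:606–607, 2012.

# Supplementary Material

## 5 Proof of Proposition 1

By (2), the product of the two ratios is $1/\langle1/f\rangle$. We have $\langle f\rangle=1$ and
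$$\frac1f=2-f+\frac{(f-1)^2}{f}. \tag{4}$$
Averaging gives $\langle1/f\rangle=1+\langle(f-1)^2/f\rangle$, which exceeds $1$ because $f$ is continuous and nonconstant. If $f\le2-\alpha$, then (4) also gives $1/f\ge\alpha$. Hence $\langle1/f\rangle\ge1+\alpha\langle(f-1)^2\rangle$. ∎

## 6 Proof of Theorem 1

**Lemma 1.** *Let $A$ be a real symmetric $m\times m$ matrix with trace zero and eigenvalues in $[-1,1]$, and let $q(x)=x^\top Ax$. If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $0<t<1$, then*
$$\Pr\big(|q(u)|>t\big)\le(1-t^2)^{m/4}.$$

*Proof.* In an orthonormal eigenbasis, $q(x)=\sum_ia_ix_i^2$ with $|a_i|\le1$ and $\sum_ia_i=0$. Define
$$K_s=\{x:\ \|x\|\le1,\ q(x)>s\|x\|^2\}.$$
A uniform point of the unit ball has a uniform direction, so $K_s$ occupies a fraction $\Pr(q(u)>s)$ of the volume of the ball.

Let $T$ be the diagonal matrix with entries $\sqrt{1-ta_i}$. For $x\in K_t$,
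$$\|Tx\|^2=\|x\|^2-t\,q(x)\le(1-t^2)\|x\|^2\le1-t^2,$$
$$q(Tx)=q(x)-t\sum_ia_i^2x_i^2\ge q(x)-t\|x\|^2>0.$$
These two inequalities say that
$$T K_t\subseteq\sqrt{1-t^2}\;K_0. \tag{5}$$
Taking volumes, $\det T\cdot\Pr(q(u)>t)\le(1-t^2)^{m/2}\Pr(q(u)>0)$.

By the weighted inequality of arithmetic and geometric means,
$$1-ta_i=\tfrac{1+a_i}2(1-t)+\tfrac{1-a_i}2(1+t)\ \ge\ (1-t)^{(1+a_i)/2}(1+t)^{(1-a_i)/2}.$$
Multiplying over $i$ and using $\sum_ia_i=0$ gives $(\det T)^2\ge(1-t^2)^{m/2}$. Therefore
$$\Pr(q(u)>t)\le(1-t^2)^{m/4}\,\Pr(q(u)>0).$$
Add the same inequality for $-A$, and use $\Pr(q(u)>0)+\Pr(q(u)<0)\le1$. ∎

*Proof of Theorem 1.* Let $\Sigma=(C(j-k))_{0\le j,k<m}$. By (1) and Parseval's identity, every $x\in\mathbb R^m$ satisfies
$$0\le x^\top\Sigma x=\big\langle S_{xx}|\widehat x|^2\big\rangle\le M\|x\|^2.$$
All diagonal entries of $\Sigma$ equal $P$, and $0<P\le M$. Hence $A=(\Sigma-PI)/M$ has trace zero and eigenvalues in $[-1,1]$.

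By invariance of the Haar measure, $u=U\mathbf b/\|\mathbf b\|$ is uniform on the unit sphere. By (1) and (2),
$$\rho^U_{\mathbf X\to\mathbf Y}-1=\frac{u^\top\Sigma u}{P}-1=\frac MP\,u^\top Au .$$
Thus (3) fails exactly when $|u^\top Au|>2\varepsilon$. This is impossible if $2\varepsilon\ge1$. Otherwise, Lemma 1 bounds its probability by $(1-4\varepsilon^2)^{m/4}\le\exp(-m\varepsilon^2)$. ∎

## 7 Proof of Theorem 2

For $j,k\in\mathbb Z$, let $w_n(j,k)\in[0,1]$ be the fraction of indices $i\in W$ for which both $i-j$ and $i-k$ lie in $W$. At most $|j|+|k|$ indices fail this condition, so $w_n(j,k)\to1$. Writing out the traces gives $\tau(\Sigma)=P$ and
$$\tau(H\Sigma H^\top)=\sum_{j,k}w_n(j,k)\,h_jh_k\,C(j-k),\qquad\tau(H^\top H)=\sum_jw_n(j,j)\,h_j^2.$$
The terms are bounded in absolute value by the summable families $P|h_j||h_k|$ and $h_j^2$. By dominated convergence and (1), the sums tend to $P(\mathbf Y)$ and $\|\mathbf h\|^2>0$. So $r_N$ is defined for large $N$ and converges to the ratio (2). ∎

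## 8 Proofs of Propositions 2 and 3

We keep $\Sigma$ and $u$ from the proof of Theorem 1 and work in an orthonormal eigenbasis of $\Sigma$. The eigenvalues $\lambda_i$ of $\Sigma/M$ lie in $[0,1]$ and have mean $p=P/M$. With $Q(x)=\sum_i\lambda_ix_i^2$,
$$P\,\big(\rho^U_{\mathbf X\to\mathbf Y}-1\big)=M\,(Q(u)-p).$$

*Proof of Proposition 2.* If $p=1$, then $Q(u)=p$ and there is nothing to prove. Otherwise take $r\in(p,1)$, put $s=\frac{r-p}{r(1-r)}$, and define the positive weights
$$w(\lambda)=\lambda\,\frac pr+(1-\lambda)\,\frac{1-p}{1-r},\qquad 0\le\lambda\le1 .$$
They satisfy
$$w(\lambda)=1-s(\lambda-r),\qquad(\lambda-p)\,w(\lambda)=\frac{p(1-p)}{r(1-r)}(\lambda-r)+s\lambda(1-\lambda).$$
Both identities can be checked by comparing the values at $0$ and $1$ and the coefficients of $\lambda^2$.

Let $T=\operatorname{diag}\big(\sqrt{w(\lambda_i)}\big)$, and suppose $Q(x)>r\|x\|^2$. Evaluate the identities at $\lambda_i$, multiply by $x_i^2$ and sum. This gives $\|Tx\|\le\|x\|$ and $Q(Tx)>p\|Tx\|^2$. Comparing volumes as in Lemma 1,
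$$\det T\cdot\Pr(Q(u)>r)\le\Pr(Q(u)>p).$$
The inequality of the means gives
$$\frac2m\log\det T\ge p\log\frac pr+(1-p)\log\frac{1-p}{1-r}=\int_p^r\frac{z-p}{z(1-z)}\,dz\ge2(r-p)^2 .$$
Taking $r=p+2\varepsilon$, we obtain
$$\Pr(Q(u)>p+2\varepsilon)\le e^{-4m\varepsilon^2}\Pr(Q(u)>p).$$
This also holds when $p+2\varepsilon\ge1$, since the left side is then zero. Replacing each $\lambda_i$ by $1-\lambda_i$ gives the corresponding bound for the lower tail. Adding the two bounds finishes the proof. ∎

*Proof of Proposition 3.* The numbers $d_i=M(\lambda_i-p)$ are the eigenvalues of $\Sigma-PI$. They sum to zero and satisfy $|d_i|\le M$. Summing the squared entries of this matrix and using Parseval's identity,
$$\frac1m\sum_id_i^2=\sum_{0<|k|<m}\Big(1-\frac{|k|}m\Big)C(k)^2\longrightarrow\sum_{k\ne0}C(k)^2=v .$$
The vector $u$ has the law of $g/\|g\|$ for a standard Gaussian vector $g$. So $\sqrt m\,P(\rho^U_{\mathbf X\to\mathbf Y}-1)$ has the law of
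$$\frac{m^{-1/2}\sum_id_i(g_i^2-1)}{m^{-1}\sum_ig_i^2}.$$
The denominator tends to $1$ in probability. The numerator is a sum of independent centered variables. Their variances sum to $2v+o(1)$, and their third absolute moments sum to $O(m^{-1/2})$. Lyapunov's central limit theorem gives the limit $\mathcal N(0,2v)$.

Now suppose that [7, Theorem 1] holds with a constant $\kappa$. Take $\varepsilon=z/\sqrt m$ with $z>0$ fixed and let $m\to\infty$. Then
$$\Pr\big(|\mathcal N(0,2v)|>2Mz\big)\le e^{-\kappa z^2}.$$
As $z\to\infty$, the logarithm of the left side is asymptotic to $-M^2z^2/v$, so $\kappa\le M^2/v$. Finally, choose smooth, even, positive, periodic spectral densities with maximum $1$ that converge in $L^2$ to the indicator of $[-1/4,1/4]$. Their autocovariances are absolutely summable, and $v\to1/4$. Hence $\kappa\le4$. ∎
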